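# Stability Analysis of Dark States: a Spectral Obstruction and a Geometric Criterion for Bounded Cohyponormal Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study an open quantum system with one bounded coupling operator $L$ and Hamiltonian $\omega L^*L$. We assume that $[L,L^*]\ge0$, which makes $L^*L$ a Lyapunov operator. We show that if $\ker L$ is finite dimensional and the set of states supported in it is globally asymptotically stable, then the spectrum of $L$ is invariant under an explicit spiral contraction. For $\omega=0$, this means that the spectrum is star-shaped about the origin. We then prove the converse when $L$ has no normal summand and its essential spectrum is a piecewise analytic Jordan curve avoiding the origin. For such couplings, stability depends only on this curve and on $\omega$.

## 1 Introduction

A Lyapunov function restricts where a trajectory can accumulate. To deduce convergence from the invariance principle (La Salle, 1960), one must also know that the trajectory accumulates somewhere. This is automatic for a finite-level quantum system, but a quantum system with infinitely many levels can lose probability to infinity.

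The issue arises in reservoir engineering, where a coupling operator $L$ is designed to drive the system into the *dark space* $\ker L$. In finite dimensions, a unique invariant state is always attractive (Schirmer and Wang, 2010). So is a nonzero dark space of a single irreducible coupling with zero Hamiltonian, wherever the other eigenvalues of $L$ lie (Baumgartner et al., 2008, Prop. 14).

In infinite dimensions, the classical convergence theory assumes a faithful invariant state (Frigerio, 1978), which excludes this situation. Absorption operators and ergodic decompositions (Carbone and Girotti, 2021; Mousset and Amini, 2025) describe attractivity in terms of the long-time behavior of the semigroup. Conditions on the generator usually obtain compactness from an unbounded energy observable (Fagnola and Rebolledo, 2001; Robin et al., 2023). The closest result to ours is that of Azouit et al. (2016), who proved convergence for $L=a^k-\alpha^k$, with $a$ the annihilation operator. They used the positivity of $[L,L^*]$ and the Lyapunov operator $L^*L$, which in their case has compact resolvent.

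Emzir et al. (2020) proposed a Lyapunov criterion and an invariance principle for *bounded* generators and Lyapunov operators. Each of their three examples has a single unbounded coupling and a Hamiltonian $\omega L^*L$, and two use a multiple of $L^*L$ as the Lyapunov operator. Their invariance principle requires a weakly compact invariant set of states. Contrary to the appendix of that paper, the set of all states is not weakly compact, since the number states have no weakly convergent subsequence. This leaves a natural question. *If $L$ is bounded and $L^*L$ is a Lyapunov operator, what decides whether the dark states are stable?*

In this article, we answer this question in terms of the shape of the spectrum. Assume that $L$ is bounded and $[L,L^*]\ge0$. We first show that stability of a finite-dimensional dark space forces

$$e^{-(1/2+i\omega)s}\,\sigma(L)\subseteq\sigma(L),\qquad s\ge0$$

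(Theorem 7). We then show that this condition is also sufficient if $L$ has no normal summand and its essential spectrum is a piecewise analytic Jordan curve avoiding the origin (Corollary 15). The underlying sufficient condition (Theorem 14) also covers some slit domains and nowhere differentiable curves. We assume no symmetry of $L$, no functional model for it, and no compactness of the trajectories. To our knowledge, no spectral criterion of this generality has been given before.

The necessary condition combines a flux inequality, similar in spirit to the density functions of Rantzer (2001), with the trace formula of Helton and Howe (1973) and Carey and Pincus (1977). For the sufficient condition, we represent the lost probability by a measure on the essential spectrum and show that this measure vanishes. That argument draws on the polar symbols of Xia (1983), on finite-energy tests for recurrence (Lyons, 1983), and on the quasicentral approximate units of Voiculescu (1979).

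### 1.1 Notation

The Hilbert space $\mathscr H$ is separable and infinite dimensional. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The essential spectrum $\sigma_e(L)$ is the set of $z$ for which $L-z$ is not Fredholm. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $dA$ for area measure. The published results that we use are stated in the Appendix as (A1)–(A4).

## 2 Quantum Dynamical Semigroups

In this section, we describe the model and its invariant states. Fix a bounded operator $L$ and $\omega\in\mathbb R$, and put

$$V=L^*L,\qquad M=LL^*,\qquad D=M-V,\qquad \gamma=\tfrac12+i\omega .$$

Let $P$ be the projection onto $\ker L$, and let $Q=1-P$ and $d=\dim\ker L$. With coupling $L$ and Hamiltonian $\omega V$, states evolve as $\rho_t=e^{t\mathcal L_*}(\rho)$ and observables evolve under $\mathcal T_t=e^{t\mathcal L}$, where

$$\mathcal L_*(\rho)=L\rho L^*-\gamma V\rho-\bar\gamma\rho V,\qquad \mathcal L(X)=L^*XL-\bar\gamma VX-\gamma XV. \tag{1}$$

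Both formulas define bounded maps on the bounded operators and on the trace class. Since $\gamma+\bar\gamma=1$,

$$\mathcal L(P)=L^*PL\ge0,\qquad \mathcal L(V)=-L^*DL. \tag{2}$$

**Definition 1.** The operator $L$ is *cohyponormal* if $D\ge0$. It is *pure* if, in addition, it has no nonzero reducing subspace on which it is normal.

By (2), cohyponormality implies $\mathcal L(V)\le0$, and the two conditions are equivalent when $L$ has dense range. Every cohyponormal operator is the orthogonal sum of a normal operator and a pure one.

If $L$ is pure, then $L^*$ has no eigenvectors. Indeed, $\|(L-z)x\|\le\|(L-z)^*x\|$, so an eigenvector of $L^*$ would span a reducing subspace.

**Definition 2.** A state $\rho$ is *dark* if $\rho=P\rho P$. The set $\mathscr C_0$ of dark states is *globally asymptotically stable* if it is nonempty, Lyapunov stable in $\|\cdot\|_1$, and $\operatorname{dist}(\rho_t,\mathscr C_0)\to0$ in this norm for every initial state.

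**Proposition 3.**

1. The set $\mathscr C_0$ is globally asymptotically stable if and only if $\mathcal T_t(P)\to1$ strongly.
2. If $L$ is pure, then $\mathscr C_0$ is the set of all invariant states.

*Proof.* Dark states are invariant and the evolution contracts the trace norm, so Lyapunov stability is automatic. If $P\ne0$, then

$$\operatorname{tr}(Q\rho)\le\operatorname{dist}(\rho,\mathscr C_0)\le2\sqrt{\operatorname{tr}(Q\rho)}.$$

For a vector state, the upper bound follows by normalizing the projection of the vector onto $\ker L$. It extends to all states by convexity. Since $\mathcal T_t(P)$ increases with $t$ by (2), the first claim follows.

Let $\rho$ be invariant and put $X=L\rho L^*$. Multiplying $\mathcal L_*(\rho)=0$ by $L$ on the left and $L^*$ on the right gives $LXL^*=\gamma MX+\bar\gamma XM$. Suppose that $X\neq0$ and $Xu=\|X\|u$. Then

$$\langle L^*u,XL^*u\rangle=\|X\|\,\|L^*u\|^2 .$$

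Hence $L^*$ preserves the top eigenspace of $X$, which is finite dimensional, and so $L^*$ has an eigenvector. This contradicts purity. Therefore $X=0$ and $\rho$ is dark. ∎

**Definition 4.** A set $\Sigma\subset\mathbb C$ is *$\omega$-spirallike* if $e^{-\gamma s}\Sigma\subseteq\Sigma$ for all $s\ge0$. The *spiral angle* of $z\ne0$ is

$$\vartheta(z)=\arg z-2\omega\log|z|\in\mathbb T .$$

The level sets of $\vartheta$ are the spirals $s\mapsto e^{-\gamma s}z$. A closed set is $0$-spirallike exactly when it is star-shaped about the origin.

## 3 Stability of Dark States I: A Spectral Obstruction

In this section, we derive a necessary condition for stability. We begin with two consequences of stability for traces.

**Lemma 5.** Suppose that $L$ is cohyponormal, $d<\infty$, and $\mathscr C_0$ is globally asymptotically stable. Then $\operatorname{tr}D\le d\|L\|^2$.

*Proof.* The master equation with coupling $L^*$ and Hamiltonian $-\omega M$ has generator

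$$\mathcal K(X)=L^*XL-\bar\gamma MX-\gamma XM .$$

By (1), $\mathcal L(L^*XL)=L^*\mathcal K(X)L$. The operator $X_t=\mathcal T_t(P)$ is trace class, and (2) gives

$$\mathcal L(X_t)=\mathcal T_t(L^*PL)=L^*e^{t\mathcal K}(P)L\ge0. \tag{3}$$

Since $e^{t\mathcal K}$ preserves positivity and the trace,

$$\operatorname{tr}(X_tD)=\operatorname{tr}\mathcal L(X_t)\le d\|L\|^2.$$

By Proposition 3, $X_t$ increases to $1$. The claim follows by monotone convergence. ∎

**Lemma 6.** Suppose that $d<\infty$ and $\mathscr C_0$ is globally asymptotically stable. If $Z\ge0$ is bounded and $\mathcal L_*(Z)$ is trace class, then $\operatorname{tr}\mathcal L_*(Z)\ge0$.

*Proof.* Since $X_t$ is trace class, (3) gives

$$\operatorname{tr}\big(X_t\mathcal L_*(Z)\big)=\operatorname{tr}\big(\mathcal L(X_t)Z\big)\ge0.$$

Now let $t\to\infty$. ∎

The trace in Lemma 6 is zero if $Z$ itself is trace class. In general, it measures the net flux from infinity of the unnormalized density $Z$. Evaluating it gives our first main result.

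**Theorem 7.** Let $L$ be a bounded cohyponormal operator with finite-dimensional kernel. If $\mathscr C_0$ is globally asymptotically stable for (1), then $\sigma(L)$ is $\omega$-spirallike.

*Proof.* On the normal summand of $L$ we have $L^*P=0$, so $\mathcal T_t(P)=P$ there. Stability therefore forces $L$ to vanish on this summand, which then contributes at most the point $0$ to the spectrum. Hence we may assume that $L$ is pure. By Lemma 5 and (A2), $L$ has a principal function $g\ge0$ with essential support $\sigma(L)$.

Let $p$ be a polynomial in $z,\bar z$. Put $\phi=|p|^2$ and $Z=p(L)^*p(L)$. We can write

$$\mathcal L_*(Z)=\gamma[LZ,L^*]+\bar\gamma[L,ZL^*].$$

This operator is trace class, and (A2) together with Lemma 6 gives

$$\int\big(\phi+\gamma z\,\partial\phi+\bar\gamma\bar z\,\bar\partial\phi\big)\,g\,dA\ge0. \tag{4}$$

The function $\phi_s(z)=e^{-s}\phi(e^{-\gamma s}z)$ is again the squared modulus of a polynomial, and

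$$\frac{\partial\phi_s}{\partial s}=-\big(\phi_s+\gamma z\,\partial\phi_s+\bar\gamma\bar z\,\bar\partial\phi_s\big).$$

By (4), $\int\phi_s\,g\,dA$ is nonincreasing in $s$. The map $z\mapsto e^{\gamma s}z$ has Jacobian $e^s$, so

$$\int|p(z)|^2\big(g(z)-g(e^{\gamma s}z)\big)\,dA\ge0,\qquad s\ge0.$$

On a compact set, every continuous nonnegative function is a uniform limit of functions $|p|^2$. Hence $0\le g(e^{\gamma s}z)\le g(z)$ for almost every $z$. Taking essential supports gives $e^{-\gamma s}\sigma(L)\subseteq\sigma(L)$. ∎

**Remark 8.** The converse needs a further hypothesis. Let $L_1$ be the backward shift. Let $L_2^*$ be the bilateral shift with weights $1$ at negative indices and $2$ elsewhere. Then $L_1\oplus L_2$ is pure, its kernel is one dimensional, and its spectrum is the disc of radius $2$. However, states in the second summand never approach the dark state. The essential spectrum here consists of two circles, so each spiral meets it twice.

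## 4 Stability of Dark States II: A Geometric Criterion

In this section, we prove stability when the spirals meet the essential spectrum in a sufficiently regular graph. Let $\mathscr F$ be the space of continuous functions on $\mathbb T$ whose Fourier coefficients satisfy

$$[\phi]^2:=\sum_{k\in\mathbb Z}|k|\,|\hat\phi_k|^2<\infty .$$

This quantity is a constant multiple of $\iint|\phi(\theta)-\phi(\theta')|^2|e^{i\theta}-e^{i\theta'}|^{-2}\,d\theta\,d\theta'$. Thus $\mathscr F$ is an algebra, and it contains all Hölder functions of exponent greater than $1/2$.

**Definition 9.** Suppose that $0\notin\sigma_e(L)$. An open arc $I\subsetneq\mathbb T$ is *regular* if there is a real $\phi\in\mathscr F$ such that

$$|z|^2=\phi(\vartheta(z))\quad\text{whenever } z\in\sigma_e(L)\text{ and }\vartheta(z)\in I. \tag{5}$$

We say that $L$ satisfies the *graph condition* if $0\notin\sigma_e(L)$ and the regular arcs cover all but countably many points of $\mathbb T$.

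Up to and including Theorem 14, we assume that $L$ is pure and satisfies the graph condition. We need three constructions.

*The spiral phase.* The operator $L^*$ is injective and Fredholm. Hence $d<\infty$, $L^*$ is an isomorphism of $\mathscr H$ onto $Q\mathscr H$, and $V$ is invertible on $Q\mathscr H$. Complex powers of $V$ are taken on $Q\mathscr H$ and extended by zero. The operator $U=V^{-\bar\gamma}L^*$ is an isometry, and

$$L=U^*V^\gamma,\qquad UU^*=Q,\qquad U^*VU=M,\qquad UMU^*=V. \tag{6}$$

Since $V\le M$, it follows that

$$UVU^*\le V,\qquad U^*MU\ge M. \tag{7}$$

*Symbols.* By Fubini's theorem, $\sigma_e(L)$ has area zero. By (A1), the image of $L$ in the Calkin algebra is therefore normal. Let $\mathscr A$ be the unital $C^*$-algebra generated by $L$. We obtain a $*$-homomorphism of $\mathscr A$ onto $C(\sigma_e(L))$, called the *symbol*, whose kernel consists of the compact operators in $\mathscr A$. The symbol of $L$ is $z$, that of both $V$ and $M$ is $|z|^2$, and that of $U$ is $e^{-i\vartheta(z)}$.

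*Toeplitz operators.* By (A3), $\mathscr H=\mathscr H_0\oplus H^2(\mathbb C^d)$, where $\mathscr H_0=\bigcap_nU^n\mathscr H$. On the first summand $U$ is a unitary $U_0=e^{-i\Theta}$, and on the second it is multiplication by $e^{-i\theta}$. For $\phi\in C(\mathbb T)$, let $W_\phi$ act as $\phi(\Theta)$ on $\mathscr H_0$ and as the compression of multiplication by $\phi$ on $H^2(\mathbb C^d)$. Approximation by trigonometric polynomials shows that $W_\phi\in\mathscr A$, that its symbol is $\phi\circ\vartheta$, and that $U^*W_\phi U=W_\phi$.

**Lemma 10.** We have $\mathscr H_0=\{0\}$. In particular, $d\ge1$ and $U^{*n}\to0$ strongly.

*Proof.* For $x\in\mathscr H_0$ and $n\in\mathbb Z$, put $v_n=\langle U_0^nx,VU_0^nx\rangle$. By (6),

$$v_{n+1}-v_n=\|D^{1/2}U_0^nx\|^2\ge0.$$

If $x$ is an eigenvector of $U_0$, then $v_n$ is constant, so $Dx=0$.

Next, suppose that the spectral measure of $x$ for $\Theta$ has no atoms and is supported in a closed subarc $I'$ of a regular arc $I$. Take $\phi$ as in (5), and a continuous $\chi$ supported in $I$ with $\chi=1$ on $I'$. The operator $C=(V-W_\phi)W_\chi$ has zero symbol, so it is compact. Moreover,

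$$v_n=\langle x,\phi(\Theta)x\rangle+\langle U_0^nx,CU_0^nx\rangle .$$

By (A4), the last term tends to zero in Cesàro mean as $n\to+\infty$ and as $n\to-\infty$. The monotone sequence $v_n$ is therefore constant, and again $Dx=0$.

By the graph condition, these two kinds of vectors span a dense subspace of $\mathscr H_0$. Thus $D\mathscr H_0=0$. For $x\in\mathscr H_0$, (6) now gives $VUx=UMx=UVx$. Hence $Vx=U^nVU_0^{-n}x$ for all $n\ge0$, and so $Vx\in\mathscr H_0$. It follows that $\mathscr H_0$ reduces $L$ and that $L$ is normal on it. Purity gives $\mathscr H_0=\{0\}$. ∎

The next lemma turns an operator inequality into a commutator bound.

**Lemma 11.** If $Y\ge0$ is bounded and $UYU^*\le Y$, then for all $\phi\in\mathscr F$,

$$\|[Y,W_\phi]\|_2\le\sqrt d\,\|Y\|\,[\phi].$$

*Proof.* We may assume that $\|Y\|=1$. Let $\Delta=(Y-UYU^*)^{1/2}$. By Lemma 10,

$$Y=\sum_{n\ge0}U^n\Delta^2U^{*n}.$$

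The map $B:(x_n)_{n\ge0}\mapsto\sum_nU^n\Delta x_n$ is therefore a contraction from $H^2(\mathscr H)$ to $\mathscr H=H^2(\mathbb C^d)$, with $BB^*=Y$. It intertwines the shifts. By (A3), it is multiplication by a function whose values $B(\theta):\mathscr H\to\mathbb C^d$ are contractions.

Let $B$ act by multiplication on $L^2$, and let $\Pi$ be the projection of $L^2$ onto $H^2$. The extension of $Y$ by zero to $L^2(\mathbb C^d)$ equals $B\Pi B^*$. Since $\phi$ is scalar, $[Y,W_\phi]$ is a compression of $B[\Pi,\phi]B^*$.

In the Fourier basis, the scalar operator $[\Pi,\phi]$ has $|k|$ entries $\pm\hat\phi_k$ for each $k$, and no others. It thus has an integral kernel $\kappa$ of $L^2$ norm $[\phi]$. The kernel of $B[\Pi,\phi]B^*$ is $\kappa(\theta,\theta')B(\theta)B(\theta')^*$. The claim follows because a $d\times d$ contraction has Hilbert–Schmidt norm at most $\sqrt d$. ∎

**Definition 12.** A sequence $Z_n\in\mathscr A$ is a *test sequence* if

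$$0\le Z_n\le Q,\qquad UZ_nU^*\le Z_n,\qquad Z_n\to0\text{ strongly},\qquad \sup_n\|[V,Z_n]\|_2<\infty .$$

The following lemma takes the place of the positive limit set in the classical invariance principle.

**Lemma 13.** For a dense set of unit vectors $\psi$, the trajectory of $\rho=|\psi\rangle\langle\psi|$ admits a finite positive measure $m$ on $\sigma_e(L)$ with the following properties:

1. $m(\sigma_e(L))=\lim_{t\to\infty}\operatorname{tr}(Q\rho_t)$.
2. For every test sequence $Z_n$, with symbols $\zeta_n$, we have $\int\zeta_n\,dm\to0$.

*Proof.* **Step 1: finite occupation times.** Let

$$J=\int_0^\infty e^{-s}\,\mathcal T_s(L^*PL)\,ds .$$

Then $J\ge0$ and $J-\mathcal L(J)=L^*PL$. Also $JP=0$, because dark states are invariant.

Suppose that $Jx=0$. Taking the expectation of $J-\mathcal L(J)=L^*PL$ in $x$ gives

$$-\langle Lx,JLx\rangle=\|PLx\|^2,$$

so $JLx=0$ and $PLx=0$. Applying the same identity to $x$ then gives $\gamma JVx=0$. Hence $\ker J\cap Q\mathscr H$ is invariant under $L$ and $V$, and therefore under $U^*=LV^{-\gamma}$. Since $U^*$ is isometric on $Q\mathscr H$, Lemma 10 shows that this subspace is zero. Thus $\operatorname{ran}J$ is dense in $Q\mathscr H$.

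By (2), $\int_0^t\mathcal T_s(L^*PL)\,ds=\mathcal T_t(P)-P\le1$, and hence $\int_0^t\mathcal T_s(J)\,ds\le1$. If $u=Jy$, then $|u\rangle\langle u|\le\langle y,Jy\rangle J$. For every initial state we therefore have

$$\int_0^\infty\langle u,\rho_tu\rangle\,dt<\infty,\qquad u\in\operatorname{ran}J. \tag{8}$$

From now on, let $\psi$ be a unit vector with $L^*\psi\in\operatorname{ran}J$. Such vectors are dense in the unit sphere, because $L^*$ is an isomorphism onto $Q\mathscr H$.

**Step 2: an energy estimate.** For $\varepsilon>0$, the positive trace-class operator $G=G_\varepsilon=\int_0^\infty e^{-\varepsilon t}\rho_t\,dt$ satisfies

$$\varepsilon G+\gamma VG+\bar\gamma GV=LGL^*+\rho. \tag{9}$$

Using $\gamma^2+\bar\gamma^2=1-2|\gamma|^2$, we obtain

$$\|\gamma VG+\bar\gamma GV\|_2^2=\operatorname{tr}(VGVG)+|\gamma|^2\|[V,G]\|_2^2 .$$

Adding $\varepsilon G$ can only increase this squared norm, since the cross term is $2\varepsilon\operatorname{tr}(VG^2)\ge0$. The squared norm of the right side of (9) is

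$$\operatorname{tr}(VGVG)+2\langle L^*\psi,GL^*\psi\rangle+1.$$

Therefore,

$$|\gamma|^2\,\|[V,G_\varepsilon]\|_2^2\le1+2\langle L^*\psi,G_\varepsilon L^*\psi\rangle . \tag{10}$$

By (8), the right side is bounded uniformly in $\varepsilon$.

For bounded operators $X$ on $Q\mathscr H$, define

$$\delta(X)=[\log V,X]=\int_0^\infty(V+s)^{-1}[V,X](V+s)^{-1}\,ds .$$

Then $\|\delta(X)\|_2\le\|V^{-1}\|\,\|[V,X]\|_2$. Put $G'_\varepsilon=QG_\varepsilon Q$. By (10), $\delta(G'_\varepsilon)$ is bounded in Hilbert–Schmidt norm.

**Step 3: the measure.** Choose a subnet $\varepsilon\to0$ along which $\delta(G'_\varepsilon)$ converges weakly to a Hilbert–Schmidt operator $F$, and along which

$$\ell(X)=\lim\varepsilon\operatorname{tr}(G'_\varepsilon X)$$

exists for every bounded $X$. This is possible by the Banach–Alaoglu theorem. The functional $\ell$ is positive, and $\ell(1)=\lim_{t\to\infty}\operatorname{tr}(Q\rho_t)$.

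By (8), $\ell(|u\rangle\langle u|)=0$ for all $u$ in the dense subspace $\operatorname{ran}J+\ker L$. Hence $\ell$ vanishes on the compact operators. On $\mathscr A$, it is therefore given by integrating the symbol against a positive measure $m$. This proves the first property.

**Step 4: test sequences.** Let $Z$ be a member of a test sequence. By (1) and (6),

$$\mathcal L(Z)\le V^{\bar\gamma}ZV^\gamma-\bar\gamma VZ-\gamma ZV=\big(e^{-\gamma\delta}-\bar\gamma-\gamma e^{-\delta}\big)(VZ).$$

The entire function $e^{-\gamma x}-\bar\gamma-\gamma e^{-x}$ vanishes at $x=0$ together with its first derivative. Write it as $x^2\eta(x)$ with $\eta$ entire. By (9),

$$\varepsilon\operatorname{tr}(G'_\varepsilon Z)=\operatorname{tr}(\rho Z)+\operatorname{tr}\big(G_\varepsilon\mathcal L(Z)\big)\le\operatorname{tr}(\rho Z)+\operatorname{tr}\big(G'_\varepsilon\,\delta^2\eta(\delta)(VZ)\big).$$

We move one factor $\delta$ onto $G'_\varepsilon$ by cyclicity of the trace, use $\delta(VZ)=V\delta(Z)$, and pass to the limit. This gives

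$$0\le\ell(Z)\le\operatorname{tr}(\rho Z)-\operatorname{tr}\big(F\,\eta(\delta)(V\delta(Z))\big). \tag{11}$$

The last term is a linear functional of $\delta(Z)$ which is bounded for the Hilbert–Schmidt norm. Along a test sequence, $\delta(Z_n)$ is bounded in that norm and tends to zero strongly. It therefore tends to zero weakly in the Hilbert–Schmidt class. Both terms on the right of (11) tend to zero, which proves the second property. ∎

We can now prove our second main result.

**Theorem 14.** Let $L$ be a bounded pure cohyponormal operator satisfying the graph condition. Then $\mathscr C_0$ is globally asymptotically stable for (1).

*Proof.* Take $\psi$ and $m$ as in Lemma 13. We will show that $m=0$ by constructing two test sequences.

*A single spiral has measure zero.* Fix $\theta_0\in\mathbb T$, and put

$$A_n=\frac1n\sum_{k=1}^n\big(e^{i\theta_0}U\big)^k,\qquad Z_n=A_nA_n^* .$$

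Then $0\le Z_n\le Q$ and $UZ_nU^*=A_nQA_n^*\le Z_n$. By Lemma 10, $Z_n\to0$ strongly.

By (7), Lemma 11 applies with $Y=V$. Since $\sum_{k=1}^nk/n^2\le1$, it bounds both $\|[V,A_n]\|_2$ and $\|[V,A_n^*]\|_2$ by $\sqrt d\,\|V\|$. Hence $Z_n$ is a test sequence. Its symbols are nonnegative and equal $1$ where $\vartheta=\theta_0$. Lemma 13 gives $m\{\vartheta=\theta_0\}=0$.

*A regular piece of the graph has measure zero.* Let $I'$ be a closed subarc of a regular arc $I$, and take $\phi$ as in (5). Choose a smooth $\chi:\mathbb T\to[0,1]$ supported in $I$ and equal to $1$ on $I'$. Put

$$\phi_0=\chi\phi+(1-\chi)\|V\|,\qquad K_0=W_{\phi_0}-M .$$

The symbol of $K_0$ is nonnegative, so its negative part $K_0^-$ is compact. By (7), $U^*K_0U\le K_0$. Hence, by Lemma 10,

$$K_0\ge U^{*n}K_0U^n\ge-U^{*n}K_0^-U^n\longrightarrow0,$$

and so $K_0\ge0$.

Now put $\phi_1=\phi_0+1-\chi\in\mathscr F$ and

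$$K=W_{\phi_1}-M=K_0+W_{1-\chi}.$$

A nonzero $H^2$ function cannot vanish on an arc, so the positive operator $W_{1-\chi}$ is injective. Thus $K$ is positive and injective. Also $U^*KU\le K$, and the symbol of $K$ vanishes where $\vartheta\in I'$.

Let $Y_n=(1+nK)^{-1}$. Then $0\le Y_n\le1$ and $Y_n\to0$ strongly. The inequality $U^*Y_n^{-1}U\le Y_n^{-1}$ says that $Y_n^{-1/2}UY_n^{1/2}$ is a contraction. Its adjoint is then a contraction as well, which says that $UY_nU^*\le Y_n$.

Put $Z_n=UY_nU^*$. Since $Y_n$ commutes with $K$, (6) and Lemma 11 give

$$\|[V,Z_n]\|_2=\|[M,Y_n]\|_2=\|[W_{\phi_1},Y_n]\|_2\le\sqrt d\,[\phi_1].$$

Hence $Z_n$ is a test sequence. Its symbols equal $1$ where $\vartheta\in I'$, so Lemma 13 gives $m\{\vartheta\in I'\}=0$.

By the graph condition, countably many points $\theta_0$ and arcs $I'$ cover $\mathbb T$. Therefore $m=0$, which means that $\langle\psi,\mathcal T_t(P)\psi\rangle\to1$. This holds for a dense set of unit vectors, so $\mathcal T_t(P)\to1$ strongly. Proposition 3 completes the proof. ∎

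The two theorems combine into an exact criterion. We call a curve *piecewise analytic* if it consists of finitely many arcs, each having a real-analytic parametrization with nonvanishing derivative on a closed interval.

**Corollary 15.** Let $L$ be a bounded pure cohyponormal operator whose essential spectrum is a piecewise analytic Jordan curve $\Gamma$ with $0\notin\Gamma$. Let $\Omega$ be the interior of $\Gamma$. Then the set of invariant states of (1) is globally asymptotically stable if and only if $\overline\Omega$ is $\omega$-spirallike.

*Proof.* By Proposition 3, the invariant states are the dark states.

We first identify the spectrum. For $z\notin\Gamma$, the operator $L-z$ is Fredholm with injective adjoint, so it is invertible exactly when its index is zero. The index is zero outside $\overline\Omega$ and constant on $\Omega$. If it were zero on $\Omega$, then $\sigma(L)=\Gamma$, and $L$ would be normal by (A1). Hence $\sigma(L)=\overline\Omega$. Since $0\notin\Gamma$, we also have $d<\infty$. Necessity now follows from Theorem 7.

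Conversely, let $\overline\Omega$ be $\omega$-spirallike, so that $0\in\Omega$. On each analytic arc of $\Gamma$, the function $\vartheta$ is either constant or has finitely many critical points. Let $E$ be the finite set consisting of its critical values and its values at the endpoints of the arcs.

For $\theta\notin E$, the spiral $\{\vartheta=\theta\}$ meets $\Gamma$ transversally at finitely many smooth points. At each of them it passes between $\Omega$ and the exterior. When followed toward the origin, it never leaves $\overline\Omega$ after entering it, so there is exactly one such point. By the implicit function theorem, the modulus of this point depends smoothly on $\theta\notin E$. Thus the graph condition holds, and Theorem 14 applies. ∎

The corollary includes the borderline cases in which $\Gamma$ is tangent to a spiral or contains a segment of one.

## 5 Examples

We apply Corollary 15 to bounded versions of standard oscillator couplings. The first two correspond to the displaced and the two-photon systems of Emzir et al. (2020, Section 5).

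### 5.1 Displaced Oscillator with a Bounded Phase Space

Let $\Omega$ be the interior of a piecewise analytic Jordan curve, and let $w$ be any positive, continuous, integrable weight on $\Omega$. Let $\mathscr H$ consist of the antiholomorphic functions in $L^2(\Omega,w\,dA)$, with orthogonal projection $\Pi_\Omega$. Define $a_\Omega f=\Pi_\Omega(zf)$, so that $a_\Omega^*$ is multiplication by $\bar z$. On the whole plane with $w=e^{-|z|^2}$, this construction would give the annihilation operator.

Take $L=a_\Omega-\alpha$ with $\alpha\in\Omega$. For $f\ne0$, the function $zf$ is not antiholomorphic, so

$$\langle f,Df\rangle=\|(1-\Pi_\Omega)(zf)\|^2>0 .$$

Hence $L$ is pure.

For $\lambda\in\Omega$, the range of $a_\Omega^*-\bar\lambda$ consists of the functions vanishing at $\lambda$. For $\lambda\notin\overline\Omega$, this operator is invertible. The index jumps across $\partial\Omega$, so $\sigma_e(a_\Omega)=\partial\Omega$. The unique invariant state is the coherent state given by the reproducing kernel at $\alpha$. By (2), every other state satisfies the strict Lyapunov inequality $\operatorname{tr}(\mathcal L(V)\rho)<0$.

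Let $\omega=0$. By Corollary 15, *this coherent state is globally asymptotically stable if and only if $\overline\Omega$ is star-shaped about $\alpha$*, whatever the weight. In particular, every $\alpha\in\Omega$ gives stability if and only if $\Omega$ is convex. For the U-shaped polygon

$$\Omega=\big((0,3)\times(0,2)\big)\setminus\big([1,2]\times[1,2]\big),$$

no $\alpha$ gives stability.

We can also see how the invariance principle fails here. By (2), the function $t\mapsto\operatorname{tr}(L^*DL\rho_t)$ is integrable. It is also Lipschitz, so it tends to zero. Any weak limit point of the trajectory is therefore dark, and its existence forces the monotone function $\operatorname{tr}(P\rho_t)$ to tend to $1$. Thus every trajectory which does not converge to the coherent state has an empty positive limit set.

### 5.2 Saturated Multi-Photon Dissipation

Let $b|0\rangle=0$ and $b|n\rangle=w_n|n-1\rangle$, where $0<w_1\le w_2\le\cdots$ and $w_n\to r<\infty$. For example, if $w_n=\min(\sqrt n,r)$, then $b$ agrees with the annihilation operator on the levels $n\le r^2$.

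Take $L=b^k-\alpha^k$ with $k\ge1$ and $|\alpha|<r$. The dark space has dimension $k$. The operator $D$ is diagonal, and it is nonnegative because the weights are nondecreasing. A reducing subspace on which $b^k$ is normal lies in the closed range of every power of $b^*$, so it is zero. Hence $L$ is pure.

Since $b$ is a compact perturbation of $r$ times the backward shift, $\sigma_e(L)$ is the circle $|z+\alpha^k|=r^k$. The enclosed disc is $\omega$-spirallike exactly when

$$\operatorname{Re}\Big(\gamma z\,\overline{(z+\alpha^k)}\Big)\ge0$$

on this circle. The minimum of the left side is $r^{2k}/2-|\gamma|\,|\alpha|^kr^k$. Therefore, the dark states are globally asymptotically stable if and only if

$$|\alpha|^k\sqrt{1+4\omega^2}\le r^k .$$

The Hamiltonian $\omega V$ changes neither $\mathcal L(V)$ nor the invariant states. Nevertheless, for $\alpha\neq0$ it destroys stability once $|\omega|$ is large enough.

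### 5.3 Saturated Squeezing

With the same $b$, take $L=b+\mu b^*$, where $0\le\mu<1$. Then $D=(1-\mu^2)[b,b^*]$, and $L$ has the same reducing subspaces as $b$, so it is pure. Its essential spectrum is the ellipse $z(\tau)=r(e^{i\tau}+\mu e^{-i\tau})$, along which

$$|z|^2\,\frac{d\vartheta}{d\tau}=r^2\big(1-\mu^2+4\omega\mu\sin2\tau\big).$$

The filled ellipse is $\omega$-spirallike exactly when this expression is nonnegative for all $\tau$. Hence the dark state is globally asymptotically stable if and only if $4|\omega|\mu\le1-\mu^2$.

## 6 Conclusion

In this article, we have studied a single bounded cohyponormal coupling with Hamiltonian $\omega L^*L$. We have shown that a finite-dimensional dark space can be globally asymptotically stable only if the spectrum is $\omega$-spirallike. For pure couplings whose essential spectrum is a piecewise analytic Jordan curve avoiding the origin, this condition is also sufficient.

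We do not know whether the equivalence holds for every Jordan curve avoiding the origin, since Lemma 11 needs half a derivative of the radial function. Systems with several couplings or with other Hamiltonians are not covered.

## Appendix

### Hyponormal Operators and Shifts

**(A1) Putnam's inequality** (Putnam, 1970). If $[L,L^*]\ge0$, then $\pi\|[L,L^*]\|\le\operatorname{area}\sigma(L)$. By taking a faithful representation, this holds in every unital $C^*$-algebra.

**(A2) The principal function** (Helton and Howe, 1973; Carey and Pincus, 1977; see Martin and Putinar, 1989, Chapters X–XI). Let $L$ be pure cohyponormal with $[L,L^*]$ trace class. There is an integrable function $g\ge0$, with essential support $\sigma(L)$, such that

$$\operatorname{tr}[p(L),q(L)]=\frac1\pi\int\big(\partial p\,\bar\partial q-\bar\partial p\,\partial q\big)\,g\,dA$$

for all polynomials $p,q$ in $z,\bar z$. Here $p(L)$ is obtained by substituting $L,L^*$ for $z,\bar z$ in any order. The references state this for the hyponormal operator $L^*$, whose principal function is $g(\bar z)$.

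**(A3) Shifts** (Sz.-Nagy and Foiaş, 1970, Chapters I and V). For a separable Hilbert space $\mathscr E$, let $H^2(\mathscr E)\subset L^2(\mathbb T;\mathscr E)$ be the closed span of $e^{-in\theta}\mathscr E$, $n\ge0$. The shift is multiplication by $e^{-i\theta}$. Every isometry $U$ is the orthogonal sum of a unitary on $\bigcap_nU^n\mathscr H$ and the shift on $H^2(\ker U^*)$. Every contraction intertwining two shifts is multiplication by a function whose values are contractions almost everywhere.

**(A4) Wiener's theorem.** If $U_0$ is unitary and the spectral measure of $x$ has no atoms, then $N^{-1}\sum_{n=1}^N\|CU_0^{\pm n}x\|\to0$ for every compact operator $C$.
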